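# On keeping the optimal number of constraints in maximum feasible subsystems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider constraints $\ell_S\le\sum_{e\in S}x_e\le u_S$ with non-negative bounds, where the variables $x_e\ge0$ are the edges of a given graph and each $S$ is a path. Interval matrices are the case where the graph itself is a path. We ask how long it takes to keep *at least as many* constraints as a maximum feasible subsystem, if the upper bounds may be exceeded by a factor $1+\epsilon$. We give two answers.

1. If the graph is a subdivision of a connected multigraph $H$ with $\kappa$ edges, then time $N^{O(\kappa/\epsilon)}$ suffices, where $N$ is the input length with all numbers in binary. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to an absolute constant factor, for every $H$ without vertices of degree two and every sufficiently small $\epsilon$. Even for interval matrices, only a quasi-polynomial algorithm was known, and only for quasi-polynomially bounded data.

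2. For ancestor–descendant paths in arbitrary rooted trees, with fixed $\epsilon$ and polynomially bounded integer bounds, time $N^{O(\log N)}$ suffices and is necessary under ETH. With bounds in binary, this case is APX-hard for every constant violation.

As an application, we obtain a PTAS for pricing paths in a network of fixed topology when prescribed customers must be served.

## 1 Introduction

An infeasible linear system can be repaired by deleting constraints or by loosening them. Elbassioni, Raman, Ray and Sitters [6] studied the combination of the two for systems $\ell\le Ax\le u$, $x\ge0$, with a 0/1-matrix $A$. They call the problem of finding a largest feasible subsystem MRFS. An $(\alpha,\beta)$-approximation keeps at least a $1/\alpha$ fraction of the optimal number of constraints, and may exceed their upper bounds by a factor $\beta$.

The two kinds of error are not equally harmless. If a system of $m$ constraints is infeasible because of a few wrong ones, a $(1+\epsilon,1+\epsilon)$-approximation may still delete about $\epsilon m$ of them. A $(1,1+\epsilon)$-approximation deletes no more than the best exact repair, and it can be told which constraints to keep.

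In this paper we ask what the guarantee $\alpha=1$ costs in running time, and which property of interval matrices makes it attainable. We view the rows of $A$ as paths in a network. The cost turns out to be governed by the number of edges that remain when the vertices of degree two are suppressed.

### 1.1 Related work

The approximability of maximum feasible subsystems, with and without mandatory constraints, goes back to Amaldi and Kann [1]. For general 0/1-matrices, MRFS is hard to approximate within a polynomial factor even with constant violation [6]; see also Chalermsook, Laekhanukit and Nanongkai [4].

For interval matrices, it is shown in [6] that MRFS is APX-hard without violation. The same paper, building on [8], gives a $(1,1+\epsilon)$-approximation in time $(mL)^{O(\log L\log^2m/\epsilon)}$, where $L$ is the largest lower bound, and mentions polynomial time in passing as a possible improvement.

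The closest later work is by Grandoni and Rothvoss [10]. They give a PTAS for the highway pricing problem, extend it to pricing on trees with a constant number of leaves, and obtain a polynomial-time $(1+\epsilon,1+\epsilon)$-approximation for MRFS on interval matrices. Their random dissection gives up the constraints that it cuts badly, so it does not yield $\alpha=1$. A quasi-polynomial scheme for pricing paths directed towards the root of a tree appears in [7]. For the parameterized complexity of the related exact problems on difference constraints, see [2, 9].

### 1.2 Our results

For interval matrices with $n$ columns, we give a deterministic $(1,1+\epsilon)$-approximation in time $n^{O(1/\epsilon)}\mathrm{poly}(N)$, with no restriction on $L$. The algorithm works on the subdivisions of any connected multigraph $H$ with $\kappa$ edges, which covers circular-arc matrices and trees with few leaves. It takes time $N^{O(\kappa/\epsilon)}$ if the rows are paths, and $N^{O(\kappa^2/\epsilon)}$ if they are arbitrary connected subgraphs. Under ETH and for small $\epsilon$, the exponent for paths is tight for each individual $H$ without vertices of degree two.

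We then consider *upward paths* in a rooted tree, that is, paths from a vertex to one of its ancestors. These matrices are totally unimodular, like interval matrices. Here, however, quasi-polynomial time is necessary under ETH, and the problem becomes APX-hard when $L$ is exponential. Table 1 collects the results.

| Rows | Time for $(1,1+\epsilon)$ | Lower bound |
|---|---|---|
| Intervals, earlier work [6] | $(mL)^{O(\log L\log^2 m/\epsilon)}$ | |
| Intervals or circular arcs | $n^{O(1/\epsilon)}\mathrm{poly}(N)$ | $N^{\Omega(1/\epsilon)}$ |
| Paths in a subdivision of $H$ | $N^{O(\kappa/\epsilon)}$ | $N^{\Omega(\kappa/\epsilon)}$ |
| Connected subgraphs of a subdivision of $H$ | $N^{O(\kappa^2/\epsilon)}$ | $N^{\Omega(\kappa/\epsilon)}$ |
| Upward paths, integer bounds, $L\le\mathrm{poly}(N)$ | $N^{O(\log N/\epsilon)}$ | no $N^{o(\log N)}$ |
| Upward paths, bounds in binary | | APX-hard for every fixed $\beta$ |

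*Table 1: The lower bounds on time assume ETH. Those involving $\epsilon$ hold when $\epsilon$ is below an absolute constant and $H$ has no vertex of degree two or is a single loop.*

The quasi-polynomial algorithm of [6] cuts the path in the middle and guesses where the sums measured from the cut grow by factors of $1+\epsilon$. There are logarithmically many such positions, and each costs $\log n$ bits. We let the unknown solution choose the cut instead. An averaging argument shows that for some edge, all this information fits into $O(\log n/\epsilon)$ bits. Such cuts may be very unbalanced, so errors must not accumulate in the recursion. We prevent this by rounding on nested grids, which are Whitney's classical decompositions [14].

Section 2 fixes notation. Section 3 treats networks of fixed topology, and Section 4 treats rooted trees. Section 5 gives the application to pricing, and Section 6 lists open questions.

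## 2 Notation and Preliminaries

An instance of MRFS consists of a connected graph $G=(V,E)$ with $n\ge2$ edges, and a multiset $\mathcal S$ of $m$ non-empty connected edge sets, called *rows*. A row $S$ has rational bounds $0\le\ell_S\le u_S$ and a rational weight $w_S\ge0$. We write $N\ge n$ for the bit length of the instance, $L=\max_S\ell_S$, and $x(S)=\sum_{e\in S}x_e$.

A vector $x\in\mathbb R_+^E$ *$\beta$-satisfies* $S$ if $\ell_S\le x(S)\le\beta u_S$. It *satisfies* $S$ if this holds with $\beta=1$. Let $\mathrm{OPT}$ be the largest weight of rows satisfied by one vector. An $(\alpha,\beta)$-approximation is a vector that $\beta$-satisfies rows of weight at least $\mathrm{OPT}/\alpha$.

In the algorithms we may assume that $1/\epsilon$ is a positive integer. Put $\eta=\epsilon/3$, and say that $x$ *nearly satisfies* $S$ if
$$(1-\eta)\ell_S\le x(S)\le(1+\eta)u_S .$$
Then $x/(1-\eta)$ $(1+\epsilon)$-satisfies $S$, because $(1+\eta)/(1-\eta)\le1+\epsilon$. So it suffices to nearly satisfy weight $\mathrm{OPT}$.

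We use the standard bound on the size of vertices of rational polyhedra.

**PROPOSITION 2.1.** ([13, Chapter 10]) *One can compute an integer $b\le\mathrm{poly}(N)$ with the following property. For every subsystem, each coordinate of each vertex of its polyhedron of non-negative solutions is $0$ or lies in $[2^{-b},2^b]$.*

We use ETH through its consequence [12] that, for some constant $0<\sigma\le1$, no deterministic algorithm decides 3-colorability of $\nu$-vertex graphs in time $O(2^{\sigma\nu})$.

Suppose that $G$ is a subdivision of a multigraph $H$ with $\kappa$ edges. Each edge of $H$ becomes a *segment* of $G$. We give a segment with $k$ edges its own *points* $0,1,\dots,k$, which sit at its successive vertices. The points $0$ and $k$ are *terminals*. Several terminals may sit at one vertex. Every other point sits alone at a vertex of degree two.

Given $x$, let $y_v$ be the sum of $x$ over the edges that precede the point $v$ in its segment. A row $S$ splits into maximal intervals $[s,t]$ of the segments, and
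$$x(S)=\sum_{[s,t]}(y_t-y_s).\tag{2.1}$$
At most $2\kappa\le2n$ of the points in this sum are terminals. The others are the *loose ends* of $S$, and they have degree one in $S$. So a path has at most two loose ends. Any row has at most $2\kappa$, since an interval without a terminal must be the whole row.

## 3 MRFS on networks of fixed topology

**THEOREM 3.1.** *Let $G$ be a subdivision of a connected multigraph with $\kappa$ edges, and let every row have at most $q$ loose ends, where $q\ge1$. For $0<\epsilon\le1$, a $(1,1+\epsilon)$-approximation can be found deterministically in time $n^{O(\kappa q/\epsilon)}N^{O(\kappa)}$.*

Taking $q=2$ and $q=2\kappa$ gives the bounds in Table 1. The next theorem shows that the first is best possible. We prove it in Section 3.2.

**THEOREM 3.2.** *Assume ETH. There is an absolute constant $c>0$ with the following property. Let $H$ be a connected multigraph with $\kappa\ge1$ edges that has no vertex of degree two or is a single loop, and let $0<\epsilon\le c$. Then no deterministic algorithm finds a $(1,1+\epsilon)$-approximation on subdivisions of $H$ in time $O(N^{c\kappa/\epsilon})$.*

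*This holds even if all rows are paths, all weights are $1$, and each $\ell_S=u_S$ is an integer of value at most $1/\epsilon$. For interval matrices, it holds even if all rows share an edge.*

### 3.1 The approximation algorithm

Put $\delta=\epsilon/(18q)\le1/18$ and $\Lambda=\lfloor\log_2(n+1)\rfloor+1$.

**DEFINITION 3.1.** *A **block** is a connected subgraph $B$ of $G$, possibly a single vertex. Its points are the points sitting at its vertices. A **strand** of $B$ is a maximal sequence of these points that are consecutive in one segment and joined by edges of $B$.*

A strand without a terminal is all of $B$. Hence a block has at most two strands per segment, and there are $n^{O(\kappa)}$ blocks. Deleting an edge $e$ of $B$ leaves one or two blocks. It splits the strand containing $e$ in two and leaves the other strands unchanged.

**DEFINITION 3.2.** *A **run** is a set of points $\{a2^k,\dots,(a+1)2^k-1\}$ of one segment, for integers $a,k\ge0$.*

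Runs have at most $\Lambda$ different sizes, and runs of equal size are disjoint.

For the analysis, fix an optimal vector $x$ whose non-zero coordinates lie in $[2^{-b},2^b]$, with prefix sums $y$. We regard $x_e$ as the length of $e$. The *span* of a run or strand $D=[i,j]$ is $\mathrm{sp}(D)=y_j-y_i$.

For an edge $e$ and a point $v$ of a block $B$, let $d^B_e(v)$ be the length of a shortest walk in $B$ that starts at $v$ and ends by traversing $e$. A run $D$ in a strand of $B$ is *visible from $e$* if $\mathrm{sp}(D)>\delta\,d_e^B(v)$ for some $v\in D$. Informally, the rows through $e$ need not distinguish between the points of a run that is not visible.

**LEMMA 3.1.** *Every block $B$ with $x(B)>0$ has an edge $e$ such that $x_e\ge x(B)/(9n^2)$ and each strand of $B$ contains at most $30\Lambda/\delta$ runs visible from $e$.*

*Proof.* Let $R=[s,t]$ be a strand of largest span $X$. No edge of $B$ is longer than $X$, so $x(B)\le nX$. Choose $z$ uniformly in the middle third of $[y_s,y_t]$. Let $e$ join the points $p,p+1$ of $R$ with $y_p\le z<y_{p+1}$.

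A walk from $v$ that traverses $e$ passes the spot of $e$ with coordinate $z$. If it visits an end vertex of $R$ on the way there, its length is at least $X/3$. Otherwise $v$ is an inner point of $R$, and the length is at least $|y_v-z|$. So a visible run $D$ is of one of two kinds:

(a) $\mathrm{sp}(D)>\delta X/3$;

(b) $D\subseteq R$, and $|y_v-z|<\mathrm{sp}(D)/\delta$ for some $v\in D$.

The runs of one size in one strand have total span at most $X$. Hence each strand has at most $3\Lambda/\delta$ runs of kind (a).

A given run $D\subseteq R$ is of kind (b) only if $z$ falls in an interval of length $(1+2/\delta)\mathrm{sp}(D)$. This has probability at most $9\,\mathrm{sp}(D)/(\delta X)$. The expected number of runs of kind (b) is therefore at most $9\Lambda/\delta$, and their number exceeds $27\Lambda/\delta$ with probability at most $1/3$.

Finally, the edges shorter than $X/(9n)$ have total length at most $X/9$, so $e$ is one of them with probability at most $1/3$. Some $z$ avoids both events. ∎

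We now decompose $G$. Starting with $B=G$, delete the edge given by Lemma 3.1, or any edge if $x(B)=0$. Continue in each resulting block until only single vertices remain. Call the blocks that occur *canonical*. Call a canonical block *positive* if $B\ne G$ and $x(B)>0$.

For a point $v$ of a positive block $B$, let $d_B(v)$ be the length of a shortest walk that starts at $v$, runs inside $B$, and then traverses one edge not in $B$. Such an edge was deleted from a canonical block containing $B$, so it was chosen by Lemma 3.1. Thus
$$d_B(v)\ge x(B)/(9n^2),\qquad 2^{-b}\le d_B(v)\le n2^b.\tag{3.1}$$
If $B'\subseteq B$ are positive blocks, then $d_{B'}\le d_B$ on $B'$, since a walk can be stopped at its first edge outside $B'$.

For a strand $R=[s,t]$ of a positive block $B$, define
$$\rho(z)=\rho_{B,R}(z)=\min\{\,d_B(s)+z-y_s,\ \ d_B(t)+y_t-z\,\},\qquad z\in\mathbb R .$$
A walk can leave $R$ only at $s$ or $t$, so $\rho(y_v)=d_B(v)$ for $v\in R$. The function $\rho$ is 1-Lipschitz and positive on $[y_s,y_t]$. We use it to round both the positions and the values along $R$.

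*Positions.* A run $D\subseteq R$ is *light* if $\mathrm{sp}(D)\le\delta\,d_B(v)$ for all $v\in D$, and *heavy* otherwise. Single points are light, and so are subruns of light runs. The maximal light runs partition $R$. We call them *pieces*.

*Values.* A dyadic interval $Q=[a2^k,(a+1)2^k)$, with $a,k\in\mathbb Z$, is *small* if $|Q|\le\delta\inf_Q\rho$. The maximal small intervals partition $\{z:\rho(z)>0\}$. We call them *cells*. If $z$ is in the closure of a cell $Q$, then
$$\delta\rho(z)/3<|Q|\le\delta\rho(z).\tag{3.2}$$
For the first inequality, note that the dyadic parent of $Q$ is not small, so $2|Q|>\delta(\rho(z)-2|Q|)$. By (3.2), the lengths of adjacent cells have ratio $\frac12$, $1$ or $2$.

**DEFINITION 3.3.** *A **tube** on a set of points assigns a non-empty closed real interval to each of them. The **canonical tube** $\tau_B$ of a positive block $B$ is defined on each strand as follows.*

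- *If $v$ is not a terminal and lies in the piece $[i,j]$, then $\tau_B(v)$ extends from the left end of the cell containing $y_i$ to the right end of the cell containing $y_j$.*
- *If $v$ is a terminal, then $\tau_B(v)$ is the closure of the longest dyadic interval that contains $y_v$ and has length at most $\delta\,d_B(v)/n$.*

*For the other canonical blocks, put $\tau_G(v)=\mathbb R$, and put $\tau_B(v)=\{y_v\}$ if $B\neq G$ and $x(B)=0$.*

In all cases $y_v\in\tau_B(v)$.

**LEMMA 3.2.** *(i) If $B$ is positive and $v$ is a non-terminal point of $B$, then $|\tau_B(v)|\le4\delta\,d_B(v)$.*

*(ii) If $B'\subseteq B$ are canonical, then $\tau_{B'}(v)\subseteq\tau_B(v)$ for every point $v$ of $B'$.*

*Proof.* (i) Let $D=[i,j]$ be the piece containing $v$. By (3.2), the Lipschitz property and the lightness of $D$,
$$|\tau_B(v)|\le\mathrm{sp}(D)+\delta\rho(y_i)+\delta\rho(y_j)\le(1+\delta)\,\mathrm{sp}(D)+2\delta\,d_B(v)\le4\delta\,d_B(v).$$

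(ii) This is immediate unless both blocks are positive. In that case it follows for terminals from $d_{B'}\le d_B$.

For other points, let $R'=[s',t']\subseteq R=[s,t]$ be the two strands containing $v$. We have $d_{B'}(s')\le d_B(s)+y_{s'}-y_s$, and symmetrically at $t'$. Hence $\rho_{B',R'}\le\rho_{B,R}$ on all of $\mathbb R$. So light runs and small intervals for $B'$ are also light and small for $B$. Consequently each piece of $R'$ lies in a piece of $R$, and each cell of $R'$ lies in a cell of $R$. Since $y$ is non-decreasing along $R$, the inclusion follows. ∎

The next lemma is the reason for the polynomial running time. To *translate* a tube is to add one number to all its intervals.

**LEMMA 3.3.** *For each sequence $R$ of consecutive points of a segment, one can list a family $\mathcal F_R$ of tubes on $R$ with bounded intervals, in time $n^{O(1/\delta)}\mathrm{poly}(N)$ and without knowing $x$, such that the following holds. Whenever $R$ is a strand of a canonical block $B\ne G$, the family contains a translate of $\tau_B|_R$.*

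*Proof.* The tube that is constantly $\{0\}$ covers the case $x(B)=0$. Let $B$ be positive and $R=[s,t]$.

We first count pieces. Let $e$ and $f$ be the last edges of shortest walks defining $d_B(s)$ and $d_B(t)$. Let $B_e,B_f\supseteq B$ be the blocks from which they were deleted. The formula for $\rho$ gives
$$d_B(v)\ge\min\{d^{B_e}_e(v),\,d^{B_f}_f(v)\}\qquad(v\in R).$$
So a heavy run of $R$ is visible from $e$ in $B_e$ or from $f$ in $B_f$. By Lemma 3.1 there are at most $60\Lambda/\delta$ heavy runs. The pieces arise from the at most $2\Lambda$ maximal runs in $R$ by repeatedly halving heavy runs. Hence there are $O(\log n/\delta)$ pieces.

We next count the cells that meet $[y_s,y_t]$. Put $\mu=\min\{d_B(s),d_B(t)\}$. By (3.1), on $[y_s,y_t]$ we have
$$\mu\le\rho\le\mu+\mathrm{sp}(R)\le10n^2\mu .$$
For $r>0$, the set $\{z:r\le\rho(z)\le2r\}$ is a union of at most two intervals of length at most $r$. By (3.2), each of them meets at most $3/\delta+2$ cells. Taking $r=\mu,2\mu,4\mu,\dots$ gives $O(\log n/\delta)$ cells in all.

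Let $K=O(\log n/\delta)$ bound the numbers of heavy runs, pieces and cells. Let $g$ be the largest power of two that is at most $\delta\mu/(3n)$. The endpoints of these cells, and of the intervals assigned to the at most two terminals of $R$, are multiples of $g$. They lie in a range of length at most $\mathrm{sp}(R)+20\delta n^2\mu\le11n^2\mu\le(66n^3/\delta)g$.

Translate so that the first cell starts at $0$. The tube is then determined by the following data.

1. The number $g$. By (3.1) there are $O(b+\log(n/\delta))$ choices.
2. The length of the first cell and the endpoints of the terminal intervals, in units of $g$. These are at most five integers of absolute value at most $66n^3/\delta$.
3. The ratios between the lengths of consecutive cells. They form a word of length less than $K$ over $\{\frac12,1,2\}$.
4. The pieces. They are given by one bit, heavy or light, for each of the at most $2K$ runs met in the halving process.
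5. For each piece $[i,j]$ in order, the indices of the cells containing $y_i$ and $y_j$. They form a non-decreasing sequence of at most $2K$ numbers from $\{1,\dots,K\}$.

Items 2–5 admit $2^{O(K)}(n/\delta)^{O(1)}=n^{O(1/\delta)}$ choices. We enumerate all choices and keep those that describe a tube. ∎

**The dynamic program.** A *state* $(B,\tau)$ consists of a block $B\ne G$ and a tube from $\mathcal F_R$ on each strand $R$ of $B$. There is also the root state $(G,\tau_G)$. We define a value $F(B,\tau)$ by induction on the number of edges. It is $0$ if $B$ has no edges. Otherwise, a *move* consists of:

- an edge $e$ of $B$, joining points $p$ and $p+1$;
- a state for each component of $B-e$;
- a real shift for each strand of these components.

Let $\tilde\tau$ be the tube on the points of $B$ obtained by translating each chosen tube by its shift. The move is *legal* if
$$\tilde\tau(v)\subseteq\tau(v)\ \text{ for all }v,\qquad\text{and}\qquad\max\tilde\tau(p)\le\min\tilde\tau(p+1).\tag{3.3}$$

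Let $S$ be a row with $e\in S\subseteq E(B)$. Its *range* is the interval of values taken by (2.1) when each $y_v$ is replaced by an arbitrary number in $\tilde\tau(v)$. The row is *certified* if its range lies in $[(1-\eta)\ell_S,(1+\eta)u_S]$.

The value of a move is the weight of the certified rows plus the values of the chosen states. Let $F(B,\tau)$ be the largest value of a legal move, or $-\infty$ if there is none.

**LEMMA 3.4.** *If $F(B,\tau)$ is finite, then there are numbers $\hat y_v\in\tau(v)$, non-decreasing along each strand, whose consecutive differences nearly satisfy rows inside $B$ of weight at least $F(B,\tau)$.*

*Proof.* This is clear if $B$ has no edges. Otherwise take a best move, apply induction to its states, and translate the resulting numbers by the shifts. Differences within a strand of $B-e$ do not change, so the rows counted in the components remain nearly satisfied. By (3.3), the new numbers lie in $\tau$ and give $e$ a non-negative length. They lie in $\tilde\tau$, so every certified row is nearly satisfied. Certified rows contain $e$, so no row is counted twice. ∎

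**LEMMA 3.5.** $F(G,\tau_G)\ge\mathrm{OPT}$.

*Proof.* Let $B$ be canonical, and let $(B,\tau)$ be a state that agrees on each strand with a translate of $\tau_B$. We show by induction that $F(B,\tau)$ is at least the weight of the rows inside $B$ that $x$ satisfies. This is clear if $B$ has no edges.

Otherwise let $e$ be the edge deleted from $B$ in the decomposition. By Lemma 3.3, the components of $B-e$ have states that are strand-wise translates of their canonical tubes. Choose the shifts so that $\tilde\tau$ consists of these canonical tubes, translated on each strand of $B$ by the same amount as $\tau$. These common translations affect neither (3.3) nor the ranges, so we ignore them.

The inclusions in (3.3) hold by Lemma 3.2(ii). By Lemma 3.2(i) and Definition 3.3, the intervals at $p$ and $p+1$ have length at most $4\delta x_e\le x_e/2$. They contain $y_p$ and $y_{p+1}=y_p+x_e$, respectively. So the move is legal.

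Let $x$ satisfy a row $S$ with $e\in S\subseteq E(B)$. Let $v$ be a point in the sum (2.1), lying in the component $B'$ of $B-e$. If $x(B')=0$, then $\tilde\tau(v)$ is a single number. Otherwise $d_{B'}(v)\le x(S)$, because $S$ is connected and contains $e$. The range of $S$ therefore contains $x(S)$ and has length at most
$$q\cdot4\delta\,x(S)+2n\cdot\frac{\delta\,x(S)}n\le6q\delta\,x(S)=\eta\,x(S).$$
Hence $S$ is certified. Every row inside $B$ that avoids $e$ lies in one component of $B-e$, and is covered by induction. ∎

*Proof of Theorem 3.1.* By Lemmas 3.4 and 3.5, it remains to compute $F$ and the best moves. There are $n^{O(\kappa/\delta)}N^{O(\kappa)}$ states. For each of them we enumerate $e$ and the one or two successor states.

The shifts can then be optimized in polynomial time. The inclusions in (3.3) confine each shift to its own closed interval. Let $h$ be the shift of the strand containing $p+1$ minus that of the strand containing $p$. The values of $h$ that occur in legal moves form a closed interval, possibly empty, which is bounded below by the second condition in (3.3).

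In the range of a row through $e$, all shifts cancel except for one term $+h$. So each row is certified exactly when $h$ lies in a closed interval of its own. A best legal value of $h$ is found among the left endpoints of these at most $m+1$ intervals.

All numbers that occur, including the output, are signed sums of polynomially many tube endpoints and scaled input bounds. Their bit lengths are thus polynomial in $N$ and $1/\delta$. Since $1/\delta=18q/\epsilon$, the theorem follows. ∎

**COROLLARY 3.1.** *Suppose that some rows are mandatory and form a feasible system. Within the time bound of Theorem 3.1, one can $(1+\epsilon)$-satisfy all mandatory rows, together with other rows of at least the optimal weight subject to satisfying the mandatory ones.*

*Proof.* Give each mandatory row a weight larger than the total weight of the non-mandatory rows. ∎

### 3.2 Proof of Theorem 3.2

We give the reduction for a general violation $\beta\ge1$, since Section 4 uses it as well.

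A *constraint system* $\Gamma$ has left and right variables, which take labels in $[M]=\{1,\dots,M\}$. It has $|\Gamma|$ relations $\Phi:[M]^2\to\{0,1\}$, each on one left and one right variable. A variable $z$ occurs in $\deg z\ge1$ relations.

We place $\Gamma$ on a tree that consists of a *core*, which is a tree or a single vertex, and *legs*, which are paths attached to the core by one end. Each leg carries only left or only right variables. A variable $z$ owns $M$ consecutive non-core vertices $z_1,\dots,z_M$ of its leg, numbered away from the core. It also has two integers $0\le\mathrm{lo}(z)<\mathrm{hi}(z)$. We require:

(A) If $z'$ is farther from the core than $z$ on the same leg, then $\mathrm{hi}(z)\le\mathrm{lo}(z')$.

(B) If a relation joins a left variable $z$ to a right variable $z'$, then
$$\beta(\mathrm{lo}(z)+\mathrm{lo}(z'))<\mathrm{hi}(z)+\mathrm{lo}(z'),\qquad\beta(\mathrm{hi}(z)+\mathrm{lo}(z'))<\mathrm{lo}(z)+\mathrm{hi}(z').$$

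Condition (B) implies $\beta\,\mathrm{lo}(z)<\mathrm{hi}(z)$ for every variable. Write $P(v)$ for the path from $v$ to the core, and $P(v,v')$ for the path from $v$ to $v'$. All rows will be equations.

**Variable Gadget:** For each variable $z$, take the rows
$$x(P(z_i))=\mathrm{lo}(z)\quad(1\le i\le M),\qquad x(P(z_i))=\mathrm{hi}(z)\quad(2\le i\le M),$$
each of weight $8M^2\deg z$. At most one of these rows can be $\beta$-satisfied at each vertex $z_i$. We call the vertex *low* or *high* accordingly.

Call $z$ *good* if each of its vertices is low or high. The sums $x(P(z_i))$ are non-decreasing in $i$, and $z_1$ cannot be high. So the low vertices of a good variable are $z_1,\dots,z_a$ for some $a\in[M]$. This $a$ is its label.

**Relation Gadget:** Let $\Phi$ join the left variable $z$ to the right variable $z'$. Set $\Phi(i,j)=0$ if $i=0$ or $j=0$, and put
$$c_{ij}=\Phi(i,j)-\Phi(i-1,j)-\Phi(i,j-1)+\Phi(i-1,j-1)\in[-2,2].$$
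For all $i,j\in[M]$, take the three rows in Table 2. The total weight of the gadget is at most $8M^2$.

| Row | Weight | $\beta$-satisfied exactly when |
|---|---|---|
| $x(P(z_i,z'_j))=\mathrm{lo}(z)+\mathrm{lo}(z')$ | $2+c_{ij}$ | $z_i$ is low and $z'_j$ is low |
| $x(P(z_i,z'_j))=\mathrm{hi}(z)+\mathrm{lo}(z')$ | $2$ | $z_i$ is high and $z'_j$ is low |
| $x(P(z'_j))=\mathrm{hi}(z')$ | $2$ | $z'_j$ is high |

*Table 2: The relation gadget. The last column applies when $z$ and $z'$ are good and $x$ vanishes on the core.*

Finally, for each core edge $e$, take the row $x_e=0$. Its weight is one more than the total weight of all gadgets. Let $W_{\rm core}$ be the total weight of the core rows, and put
$$W_0=W_{\rm core}+(16M^3+2M^2)|\Gamma| .$$

**LEMMA 3.6.** *Let $s\ge0$. If some labeling satisfies $s$ relations, then some $x\ge0$ satisfies rows of weight $W_0+s$. If some $x\ge0$ $\beta$-satisfies rows of weight at least $W_0+s$, then some labeling satisfies at least $s$ relations.*

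*Proof.* Suppose that $x$ vanishes on the core, and that $z,z'$ are good with labels $a,a'$. Then $x(P(z_i,z'_j))=x(P(z_i))+x(P(z'_j))$. This lies between the sum of the two corresponding values lo or hi and $\beta$ times that sum. Condition (B) now gives the last column of Table 2. The gadget of $\Phi$ therefore contributes exactly
$$2M^2+\sum_{i\le a,\ j\le a'}c_{ij}=2M^2+\Phi(a,a').\tag{3.4}$$

Given a labeling, put $x=0$ on the core. Let $x(P(z_i))$ equal $\mathrm{lo}(z)$ for $i$ up to the label of $z$, and $\mathrm{hi}(z)$ beyond it. By (A), this is possible with $x\ge0$. The variable gadgets contribute $\sum_z8M^3\deg z=16M^3|\Gamma|$, and the rows counted in (3.4) hold exactly. This proves the first claim.

For the second claim, weight at least $W_0$ forces every core row to be $\beta$-satisfied, so $x$ vanishes on the core. Give the good variables their labels, and label the others arbitrarily. A variable $z$ that is not good loses at least $8M^2\deg z$ in its own gadget. This is at least the total weight of the relation gadgets that involve $z$. By (3.4), the $\beta$-satisfied weight is thus at most $W_0$ plus the number of satisfied relations. ∎

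We encode 3-colorability by the usual grouping argument (see [5, Chapter 14]). Split a $\nu$-vertex graph into $k$ groups of $\lceil\nu/k\rceil$ vertices, adding isolated vertices if needed. Each group gets one left and one right variable, whose labels are its $M=3^{\lceil\nu/k\rceil}$ colorings. The two variables of a group must agree and color it properly. A left and a right variable of different groups must leave no monochromatic edge between these groups. The resulting system $\Gamma_k$ is satisfiable if and only if the graph is 3-colorable. By Lemma 3.6, this holds if and only if a $(1,\beta)$-approximation reaches weight $W_0+|\Gamma_k|$.

*Proof of Theorem 3.2.* We first find legs in $H$. Let $H$ have $n_1$ vertices of degree one, and $t$ edges outside a fixed spanning tree. Subdivide each edge into three, and omit the middle third of each non-tree edge. This leaves a tree with $\lambda=n_1+2t\ge2$ leaves.

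If $H$ has no vertex of degree two, then $2\kappa\ge3|V(H)|-2n_1$ and $|V(H)|=\kappa+1-t$. Hence $\kappa\le3t+2n_1-3\le2\lambda$. For a single loop, $\kappa\le2\lambda$ is clear.

The core is this tree without its leaves. The legs are obtained by subdividing its pendant edges. The omitted edges belong to $G$, but occur in no row.

Let $\epsilon\le1/3$, $\beta=1+\epsilon$, $r=\lfloor1/(3\epsilon)\rfloor$ and $k=\lfloor\lambda/2\rfloor r$. Then $k\ge\kappa/(36\epsilon)$. Place $\Gamma_k$ on $\lfloor\lambda/2\rfloor$ left legs and as many right legs, with $r$ variables on each. The $i$-th variable on a leg has
$$(\mathrm{lo},\mathrm{hi})=(i-1,\,i)\ \text{ on a left leg},\qquad(\mathrm{lo},\mathrm{hi})=(2i-2,\,2i)\ \text{ on a right leg}.$$
Condition (A) is clear. Each inequality in (B) has the form $(1+\epsilon)a<a+1$ with $0\le a\le3r-2$, so it holds. All right-hand sides are integers of value at most $3r\le1/\epsilon$.

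Replace each row of weight $w$ by $w$ copies of weight one. For fixed $H$ and $\epsilon$ there are $O(M^3)$ rows and $O(M)$ edges. So $N=O(M^4)=O(2^{7\nu/k})$, and the instance is built in time $2^{7\nu/k}\mathrm{poly}(\nu)$.

Take $c=\sigma/300$ and $\epsilon\le c$. Then $7/k\le252c$, and $N^{c\kappa/\epsilon}\le N^{36ck}=O(2^{252c\nu})$. An algorithm as in the theorem would decide 3-colorability in time $O(2^{\sigma\nu})$, contradicting ETH.

If $H$ is a single edge, the core is a single edge too. Its value is forced to be zero, so we may add it to every row. ∎

## 4 MRFS on rooted trees

In this section $G$ is a rooted tree with any number of leaves, and every row is an upward path. The algorithm below follows the idea of [7, 8] of remembering distances to ancestors only approximately. We include it because it matches the lower bound that comes next.

**THEOREM 4.1.** *For upward paths with integer bounds and $L\ge1$, and for $0<\epsilon\le1$, a $(1,1+\epsilon)$-approximation can be found in time $n^{O(\log(nL)/\epsilon)}\mathrm{poly}(N)$.*

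*Proof.* As in [6, Proposition 2.1], truncating each $x_e$ at $L$ keeps every satisfied row satisfied. Let $y_v$ now denote the distance from the root to $v$. Rounding all $y_v$ down preserves difference constraints with integer bounds. So we may assume that $y_v\in\{0,\dots,nL\}$.

For an integer $z\ge0$, consider the sets $Q=\{a2^k,\dots,(a+1)2^k-1\}\subseteq\{0,\dots,z\}$ with
$$\max Q-\min Q\le\eta\,(z-\max Q).$$
The maximal such sets form a partition $\Pi_z$ of $\{0,\dots,z\}$. By maximality, a class of size $2^k$ has $z-\max Q=O(2^k/\eta)$. So for $z\le nL$ there are $O(\log(nL)/\epsilon)$ classes. If $z'\ge z$, then each class of $\Pi_z$ lies in a class of $\Pi_{z'}$.

The state at $v$ consists of $y_v$ and, for each ancestor $a$ of $v$, the class of $\Pi_{y_v}$ containing $y_a$. These classes are monotone along the root path, so there are $n^{O(\log(nL)/\epsilon)}$ states. The state at $v$ and the value of $y$ at a child determine the state at that child.

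Let $S$ be a row from $v$ to an ancestor whose class is $Q$. Credit its weight at $v$ if $y_v-j\in[\ell_S,u_S]$ for some $j\in Q$. Every satisfied row is credited. Every credited row is nearly satisfied, since $|x(S)-(y_v-j)|\le\eta(y_v-j)$. The credit at $v$ depends only on the state at $v$, so dynamic programming over the tree maximizes the total credit exactly. ∎

**THEOREM 4.2.** *Fix $\beta\ge1$, and consider unweighted instances whose rows are upward paths with integer bounds $\ell_S=u_S$.*

*(i) Under ETH, no deterministic algorithm finds a $(1,\beta)$-approximation in time $N^{o(\log N)}$, even if $L\le n$.*

*(ii) For an absolute constant $\alpha>1$, finding an $(\alpha,\beta)$-approximation is NP-hard when the bounds are given in binary.*

*Both statements hold for trees in which only one vertex has more than one child.*

*Proof.* Use the construction of Section 3.2 with a single vertex as the core. Suppose that there are $k$ left variables. Let $d_0=0$, and let $d_i=(\lfloor\beta\rfloor+1)^i$ for $i\ge1$.

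Put all left variables on one leg, the $i$-th with $(\mathrm{lo},\mathrm{hi})=(d_{i-1},d_i)$. Give each right variable its own leg, with $(\mathrm{lo},\mathrm{hi})=(0,d_{k+1})$. Condition (A) is clear, and (B) holds because $\beta d_{i-1}<d_i$ and $\beta d_i<d_{k+1}$ for $1\le i\le k$.

Root the tree at the far end of the left leg. Then all rows are upward paths, and $L\le d_{k+1}$. As before, replace weights by copies.

(i) Take $\Gamma_k$ with $k=\lceil\sqrt\nu\rceil$. Both $M$ and $L$ are $2^{O(\sqrt\nu)}$. Attach unused edges to the core until $L\le n$. We still have $N=2^{O(\sqrt\nu)}$, so time $N^{o(\log N)}$ would decide 3-colorability in time $2^{o(\nu)}$.

(ii) Consider formulas with exactly three variables per clause. By [11], it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least $1/9$ of the clauses.

Let $M=7$. The left variables are the Boolean variables, and the parity of a label gives the truth value. The right variables are the clauses, labeled by their seven satisfying assignments. Each occurrence of a variable in a clause gives a relation that requires consistency.

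In the first case all relations can be satisfied. In the second, every labeling violates at least $|\Gamma|/27$ of them. The core has no edges, so $W_0=C|\Gamma|$ with $C=16\cdot7^3+2\cdot7^2$. By Lemma 3.6, an $(\alpha,\beta)$-approximation distinguishes the two cases whenever $\alpha<(C+1)/(C+26/27)$. ∎

Thus the contrast between polynomial and exponential $L$, found in [6] for general 0/1-matrices, has a counterpart for upward paths. For any fixed topology, on the other hand, Theorem 3.1 gives polynomial time in both cases.

## 5 Application to pricing problems

Suppose that each customer wants a fixed path $S$ in $G$ and has a budget $B_S\ge0$. Under edge prices $p\ge0$, the customer pays $p(S)$ if $p(S)\le B_S$, and nothing otherwise. We allow *protected* customers, who must be able to afford their paths. This models price caps on chosen routes.

Without protected customers, a PTAS is known on trees with a constant number of leaves [10]. A method that gives up a small fraction of the customers may give up a protected one. The guarantee $\alpha=1$ avoids this.

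**PROPOSITION 5.1.** *Let $G$ be a subdivision of a connected multigraph with $\kappa$ edges, and let $0<\epsilon\le1$. In time $N^{O(\kappa/\epsilon)}$ one can find prices that every protected customer can afford, and whose revenue is at least $1/(1+\epsilon)$ times the best revenue under this requirement.*

*Proof.* Once the set of buyers is fixed, optimal prices solve a linear program. By Proposition 2.1, there are optimal prices $p^*$ under which every non-zero payment is at least $2^{-b}$. Let $Z$ be their revenue, and put $\gamma=1/\lceil3/\epsilon\rceil$.

For each customer with $B_S>0$, let $z_t=B_S(1+\gamma)^{-t}$ for $t=0,\dots,T$, where $T$ is the first index with $z_T\le2^{-b}$. Put $z_{T+1}=0$. For $0\le t\le T$, create the row $z_t\le x(S)\le B_S$ with weight $z_t-z_{t+1}$. For each protected customer, add the mandatory row $0\le x(S)\le B_S$. The instance has size $\mathrm{poly}(N,1/\epsilon)$.

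For a customer with a non-zero payment under $p^*$, the satisfied weights telescope to the largest $z_t\le p^*(S)$. This is at least $p^*(S)/(1+\gamma)$. So Corollary 3.1 yields a vector $x$ that $(1+\gamma)$-satisfies all mandatory rows, and other rows of weight at least $Z/(1+\gamma)$.

Put $p=x/(1+\gamma)$. Every customer with a $(1+\gamma)$-satisfied row can afford her path, and this includes all protected customers. If $t$ is the smallest index of such a non-mandatory row of $S$, then these rows of $S$ weigh at most $z_t\le x(S)$ in total. The revenue of $p$ is therefore at least $Z/(1+\gamma)^2\ge Z/(1+\epsilon)$. ∎

## 6 Conclusion

For paths in a network of fixed topology, a violation of $1+\epsilon$ is enough to keep the optimal number of constraints in polynomial time. Under ETH and for small $\epsilon$, we have determined the exponent up to a constant factor for every topology.

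Two questions are left open. When the rows are arbitrary connected subgraphs, our bounds place the exponent between $\Omega(\kappa/\epsilon)$ and $O(\kappa^2/\epsilon)$. For upward paths with polynomial $L$, Theorem 4.2(i) relies on $\alpha=1$, and we do not know whether a $(1+\epsilon,1+\epsilon)$-approximation can be found in polynomial time.
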